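\documentclass[review]{elsarticle}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\sN}{\mathcal{N}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\begin{frontmatter}

\title{On noise-induced synchronization: a short proof by an integrating factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the Russo--Shorten condition for almost sure exponential synchronization of undirected networks with one-sided Lipschitz nodes and state-dependent noise. We multiply the squared error by a geometric Brownian motion, and the product rule shows that the result has nonpositive drift. No stability theorem is invoked, and there is no need to show that the error avoids zero. With the error measured from the network average, as in the original proof, we obtain the theorem under its original five hypotheses, together with a sharp bound valid at all times. The original statement uses a slightly different reference trajectory. If that trajectory starts from a deterministic value, the statement is false in general: we give a counterexample, and a necessary and sufficient condition for its conclusion. The same calculation also improves the condition for synchronization by a Laplacian noise layer.
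\end{abstract}

\end{frontmatter}

\section{Introduction}

Synchronization and consensus are basic forms of coordination in networked systems, and noise can act on them in either direction. When its intensity depends on the disagreement between the nodes, it may break up a coordinated network, or it may coordinate a network whose coupling is too weak. Russo and Shorten \cite[Theorem 2]{RS} expressed both effects in the condition
\begin{equation}\label{eqn:threshold}
\sigma\lambda_2>K_f+\frac{K_g^2-2\bar K_g^2}{2}.
\end{equation}
Here $\sigma\ge0$ is the coupling strength, $\lambda_2$ is the algebraic connectivity of an undirected graph, $K_f$ is a one-sided Lipschitz constant of the nodes, $K_g$ bounds the noise from above, and $\bar K_g$ bounds its radial part from below.

The proofs of such conditions that we know of apply Ito's formula to a function which is singular where the error $e$ vanishes. In \cite{RS} and in the companion paper \cite{RS2}, this step is delegated to a criterion of Mao \cite[Chapter 4, Theorem 3.3]{Mao}. Its proof first shows that the solution never reaches zero. It then expands the logarithm of a Lyapunov function, applies the exponential martingale inequality and the Borel--Cantelli lemma, and sends an auxiliary parameter to zero. In the present setting the strong law for local martingales can replace the last three steps, but the singularity must still be handled. Aminzare and Srivastava \cite{AS} treat nonlinear couplings by estimating a small moment $\mathbb{E}\abs{e}^p$, and then cite a second theorem to pass from moments to paths.

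In this paper, we use the product rule instead. Let $\rho$ be the difference between the two sides of (\ref{eqn:threshold}), and let $w$ be the scalar Brownian motion that drives $\abs{e}^2$. The proof consists in checking that
$$
\abs{e(t)}^2\exp\left(2\rho t-2\bar K_g w(t)\right)
$$
has nonpositive drift. Being nonnegative, this process is then bounded, and synchronization follows from $w(t)/t\to0$.

The ingredients are classical. Removing a \emph{linear} scalar noise by an exponential factor is the simplest case of the Doss--Sussmann transformation \cite[Section 5.2]{KS}; see \cite[Appendix A.2]{HLP} for a recent use in almost sure stability. Driving a squared norm by one Brownian motion is the usual construction of Bessel processes \cite[Chapter XI]{RY}, and comparison with scalar diffusions is developed in \cite{IW}. The point here is that the noise need be neither linear nor removed: a lower bound on its radial part already gives the drift the right sign. We have not seen this argument used for (\ref{eqn:threshold}) or for Mao's criterion.

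One correction is unavoidable. The proof in \cite{RS} uses that the node errors sum to zero, so that they are measured from the network average. This is also the definition in \cite{RS2}. The statement in \cite{RS}, however, refers to a trajectory $s_n$ that follows only the \emph{drift} of the average, and for deterministic $s_n(0)$ it is false in general. We prove the theorem for the average with no added hypothesis, and then determine when the conclusion holds for $s_n$.

Sections \ref{sec:prel} and \ref{sec:problem} fix the tools and the model. Section \ref{sec:main} contains the proof, followed by the counterexample and the treatment of $s_n$, and Section \ref{sec:remarks} comments on it. Sections \ref{sec:layer} and \ref{sec:application} apply the argument to the noise layer and to the decision model of \cite{RS}.

\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation}
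We write $\abs{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, $I_n$ for the identity matrix and $1_N$ for the vector of $N$ ones. A process $v$ \emph{decays exponentially} if $\limsup_{t\to\infty}\frac1t\log\abs{v(t)}<0$ almost surely (a.s.), where $\log0=-\infty$.

\subsection{Stochastic calculus}
The filtration satisfies the usual conditions. Besides Ito's product rule, the main proof uses two textbook facts about Brownian motion \cite{KS,RY}: (i) if $B$ is a standard Brownian motion in $\R^m$ and $h$ is a progressively measurable unit row vector, then $w=\int h\,dB$ is a standard scalar Brownian motion (L\'evy's characterization); (ii) $w(t)/t\to0$ a.s. It also uses the classical gambler's ruin estimate, which we prove for completeness.

\begin{Lemma}\label{lem:ruin}
Let $M$ be a continuous local martingale with $M(0)=0$. Then almost every path of $M$ that is bounded below is also bounded above.
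\end{Lemma}
\begin{proof}
For $c,r>0$, let $\tau$ be the first exit time of $M$ from $[-c,r]$. Then $c+M(t\wedge\tau)$ is a bounded nonnegative martingale with mean $c$. If $\inf M\ge-c$ and $\sup M>r$, it eventually equals $c+r$. Hence
\begin{equation}\label{eqn:ruin}
\mathbb{P}\left(\inf M\ge-c,\ \sup M>r\right)\le\frac{c}{c+r}.
\end{equation}
Let $r\to\infty$ and take the union over integers $c$.
\end{proof}

\subsection{Complex networks}
Let $L$ be the Laplacian of an undirected graph on $N\ge2$ nodes, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$, and let $\sN_i$ be the set of neighbors of node $i$. The graph may be disconnected. Put
$$
\sL=L\otimes I_n,\qquad \Pi=\left(I_N-\tfrac1N1_N1_N^T\right)\otimes I_n.
$$
The matrix $\Pi$ is the orthogonal projection whose kernel consists of the synchronous states $1_N\otimes s$. Since $L$ is symmetric and $L1_N=0$, we have $\Pi\sL=\sL\Pi=\sL$, and $z^T\sL z\ge\lambda_2\abs{z}^2$ whenever $\Pi z=z$.

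\section{Problem statement}\label{sec:problem}
The networks of interest are
\begin{equation}\label{eqn:nodes}
dx_i=\Big[f(t,x_i)+\sigma\sum_{j\in\sN_i}(x_j-x_i)\Big]dt+G_i(t,X)\,dB,\qquad i=1,\dots,N,
\end{equation}
where: (i) $x_i\in\R^n$ and $X$ is the stack of the $x_i$; (ii) $\sigma\ge0$; (iii) $B$ is a standard Brownian motion in $\R^m$; (iv) $f$ and the $n\times m$ matrices $G_i$ are continuous. Stacking the $f(t,x_i)$ into $F$ and the $G_i$ into $G$ gives
\begin{equation}\label{eqn:network}
dX=\left[F(t,X)-\sigma\sL X\right]dt+G(t,X)\,dB.
\end{equation}
This includes both cases in \cite{RS}: independent noises ($G$ block diagonal) and one common noise ($m=1$). Throughout, $X$ is a solution defined for all $t\ge0$, with deterministic $X(0)$.

\begin{Definition}
Network (\ref{eqn:network}) achieves complete stochastic synchronization to a reference $s(t)\in\R^n$ if $X-1_N\otimes s$ decays exponentially.
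\end{Definition}

Two references appear in \cite{RS}:
\begin{equation}\label{eqn:references}
\bar x=\frac1N\sum_{i=1}^Nx_i\qquad\text{and}\qquad s_n(t)=s_n(0)+\frac1N\sum_{i=1}^N\int_0^tf(r,x_i(r))\,dr.
\end{equation}
The value $s_n(0)$ is not specified there. Averaging (\ref{eqn:nodes}) shows that
\begin{equation}\label{eqn:gap}
\bar x(t)-s_n(t)=\bar x(0)-s_n(0)+\int_0^t\bar G\,dB,\qquad \bar G=\frac1N\sum_{i=1}^NG_i.
\end{equation}
In particular, the two references coincide if $s_n(0)=\bar x(0)$ and $\bar G=0$.

\section{A short proof of the condition for complete stochastic synchronization}\label{sec:main}

The hypotheses below are those of \cite[Theorem 2]{RS}, except that Hypotheses 2--4 are needed only along the solution.

\begin{Theorem}\label{thm:main}
Let $S=1_N\otimes\bar x$ and $e=X-S$. Assume that there are constants $K_f\in\R$ and $K_g,\bar K_g\ge0$ such that, a.s. for all $t\ge0$:
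\begin{enumerate}
\item $(Y-Z)^T[F(t,Y)-F(t,Z)]\le K_f\abs{Y-Z}^2$ for all $Y,Z\in\R^{Nn}$;
\item $G(t,S)=0$;
\item $\norm{G(t,X)-G(t,S)}_F\le K_g\abs{e}$;
\item $\abs{e^T(G(t,X)-G(t,S))}\ge\bar K_g\abs{e}^2$;
\item $\rho:=\sigma\lambda_2-K_f-\frac12K_g^2+\bar K_g^2>0$.
\end{enumerate}
Then there are a standard scalar Brownian motion $w$ and an a.s. finite random variable $C$ such that
\begin{equation}\label{eqn:bound}
\abs{e(t)}\le C\exp\left(-\rho t+\bar K_gw(t)\right)\qquad\text{for all }t\ge0.
\end{equation}
In particular, $\limsup_{t\to\infty}\frac1t\log\abs{e(t)}\le-\rho$ a.s., and (\ref{eqn:network}) achieves complete stochastic synchronization to $\bar x$.
\end{Theorem}

\begin{proof}
{\bf Estimate of the coefficients.} Since $e=\Pi X$, we have $de=u\,dt+H\,dB$, with
$$
u=\Pi[F(t,X)-F(t,S)]-\sigma\sL e,\qquad H=\Pi[G(t,X)-G(t,S)].
$$
Here we used $\Pi F(t,S)=0$ and Hypothesis 2. As $\Pi$ is an orthogonal projection and $e^T\Pi=e^T$, Hypotheses 1, 3 and 4 give, respectively,
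\begin{equation}\label{eqn:three}
e^Tu\le(K_f-\sigma\lambda_2)\abs{e}^2,\qquad\norm{H}_F\le K_g\abs{e},\qquad\abs{e^TH}\ge\bar K_g\abs{e}^2.
\end{equation}

{\bf The integrating factor.} Write $e^TH=\abs{e^TH}h$, where $h$ is a unit row vector (a fixed one when $e^TH=0$). Then $w=\int h\,dB$ is a standard Brownian motion. For constants $\delta$ and $\kappa$, put $\Phi=\exp(2\delta t-2\kappa w)$. We have
\begin{align*}
d\abs{e}^2&=\left(2e^Tu+\norm{H}_F^2\right)dt+2\abs{e^TH}dw,\\
d\Phi&=\left(2\delta+2\kappa^2\right)\Phi\,dt-2\kappa\Phi\,dw.
\end{align*}
By the product rule, $d(\Phi\abs{e}^2)=\Phi D\,dt+dM$, where $M$ is a continuous local martingale with $M(0)=0$ and
\begin{equation}\label{eqn:D}
D=2e^Tu+\norm{H}_F^2+\left(2\delta+2\kappa^2\right)\abs{e}^2-4\kappa\abs{e^TH}.
\end{equation}
Take $\delta=\rho$ and $\kappa=\bar K_g$. By (\ref{eqn:three}),
$$
D\le\left(2K_f-2\sigma\lambda_2+K_g^2+2\rho-2\bar K_g^2\right)\abs{e}^2=0.
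$$
Hence $0\le\Phi\abs{e}^2\le\abs{e(0)}^2+M$. Thus $M$ is bounded below, and by Lemma \ref{lem:ruin} it is a.s. bounded above. So $\Phi\abs{e}^2$ is a.s. bounded, which is (\ref{eqn:bound}). The last assertion follows from $w(t)/t\to0$.
\end{proof}

The proof of the main theorem is now complete. The rest of this section deals with the reference $s_n$.

\subsection*{Example: two integrators that do not follow $s_n$}

Take two scalar nodes joined by an edge, with $f=0$, $\sigma=1$, $x_1(0)\ne x_2(0)$ and independent Brownian motions $b_1,b_2$:
$$
dx_1=(x_2-x_1)\,dt+(x_1-\bar x)\,db_1,\qquad dx_2=(x_1-x_2)\,dt+(x_2-\bar x)\,db_2.
$$
For every $X$ and every synchronous $S$, we have $G(S)=0$ and $\norm{G(X)}_F=\abs{\Pi X}\le\abs{X-S}$. So Hypotheses 1--5 hold for any reference, with $K_f=\bar K_g=0$, $K_g=1$ and $\lambda_2=2$. Putting $y=(x_1-x_2)/2$, we get
$$
dy=-2y\,dt+\tfrac12y\,(db_1+db_2),\qquad d\bar x=\tfrac12y\,(db_1-db_2).
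$$
Thus $\mathbb{E}\,y(t)^2=y(0)^2\exp(-7t/2)$, and $\bar x$ is an $L^2$-bounded martingale whose limit has variance
$$
\frac12\int_0^\infty\mathbb{E}\,y(t)^2\,dt=\frac{y(0)^2}{7}>0.
$$
But $s_n$ is constant, so the nodes fail to synchronize to $s_n$ for every deterministic $s_n(0)$. They agree on a random value instead. Such a steady-state error is familiar in consensus with multiplicative noise \cite{LWZ}.

\subsection*{Synchronization to $s_n$}

The gap (\ref{eqn:gap}) turns out to be the only obstruction. In particular, part (b) below yields the conclusion printed in \cite{RS}, for deterministic $s_n(0)$, in every case where it is true.

\begin{Theorem}\label{thm:literal}
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem \ref{thm:main}, there is an a.s. unique value $s_n(0)$, in general depending on the whole noise path, for which (\ref{eqn:network}) achieves complete stochastic synchronization to $s_n$. If $\bar G=0$, this value is $\bar x(0)$.
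\item[(b)] Let $s_n(0)$ be deterministic, and assume Hypotheses 1--5 with $S=1_N\otimes s_n$ and $e=X-S$. Then (\ref{eqn:network}) achieves complete stochastic synchronization to $s_n$ if and only if $\bar x-s_n$ decays exponentially. This is always the case when $2\bar K_g^2>K_g^2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
{\bf Part (a).} Fix $0<\delta<\rho$ and let $Y(t)=\int_0^t\exp(\delta r)\bar G\,dB$. Since $\norm{\bar G}_F\le K_g\abs{e}$, Theorem \ref{thm:main} shows that $Y$ has a.s. finite total quadratic variation. A continuous local martingale with this property converges a.s. \cite[Chapter IV]{RY}, so $Y$ is a.s. bounded. Integrating by parts,
$$
J(t):=\int_0^t\bar G\,dB=\exp(-\delta t)Y(t)+\delta\int_0^t\exp(-\delta r)Y(r)\,dr.
$$
Therefore $J(\infty)$ exists and $\abs{J(t)-J(\infty)}\le2\exp(-\delta t)\sup\abs{Y}$. By (\ref{eqn:gap}) and Theorem \ref{thm:main}, the value $s_n(0)=\bar x(0)+J(\infty)$ works, and no other does.

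{\bf Part (b).} Put $\mu=\bar x-s_n$, $z=\Pi X$ and $a=K_f-\sigma\lambda_2$. Then $e=z+1_N\otimes\mu$ and $\abs{e}^2=\abs{z}^2+N\abs{\mu}^2$, which proves necessity.

Now $de=u\,dt+G\,dB$, where $u=\Pi F(t,X)-\sigma\sL z$ is the same drift as before. The first inequality in (\ref{eqn:three}) used only Hypothesis 1, so
$$
e^Tu=z^Tu\le a\abs{z}^2=a\abs{e}^2-aN\abs{\mu}^2.
$$
The other two inequalities in (\ref{eqn:three}) hold with $H=G$. Thus (\ref{eqn:D}), with $\kappa=\bar K_g$, gives
\begin{equation}\label{eqn:forced}
D\le2(\delta-\rho)\abs{e}^2-2aN\abs{\mu}^2.
\end{equation}
For each rational $\delta\in(0,\rho)$, it follows that
$$
0\le\Phi\abs{e}^2\le\abs{e(0)}^2+2\abs{a}N\int_0^\infty\Phi\abs{\mu}^2dt+M.
$$
If $\mu$ decays exponentially, then on almost every path the integral is finite for some such $\delta$. Lemma \ref{lem:ruin} holds simultaneously for these countably many $M$. So $\Phi\abs{e}^2$ is bounded for that $\delta$, and $e$ decays exponentially.

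Finally, let $2\bar K_g^2>K_g^2$. Take $\delta=\rho$ if $a\ge0$, and $\delta=\rho+a=\bar K_g^2-\frac12K_g^2$ if $a<0$. In both cases $\delta>0$, and (\ref{eqn:forced}) gives $D\le0$ because $0\le N\abs{\mu}^2\le\abs{e}^2$. We conclude as in Theorem \ref{thm:main}.
\end{proof}

\section{Remarks}\label{sec:remarks}

\begin{itemize}
\item The stabilizing effect of the noise is the last term of (\ref{eqn:D}), which comes from the covariation of $\abs{e}^2$ and $\Phi$. Ito's formula is applied only to functions that are smooth everywhere, so it does not matter whether $e$ reaches zero.
\item The constant in (\ref{eqn:bound}) is controlled. For $e(0)\ne0$ and $R>1$, apply (\ref{eqn:ruin}) with $c=\abs{e(0)}^2$ and $c+r=R^2c$. This shows that (\ref{eqn:bound}) holds with $C=R\abs{e(0)}$ with probability at least $1-R^{-2}$.
\item The bound is attained. Take $f(t,x)=K_fx$, $m=1$, $G=\gamma\Pi X$ with $\gamma>0$, and $\sL e(0)=\lambda_2e(0)$. Then $K_g=\bar K_g=\gamma$ and $e(t)=e(0)\exp(-\rho t+\gamma B(t))$.
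\item The proof of Theorem \ref{thm:main} uses Hypothesis 2 only through $\Pi G(t,S)=0$. It therefore also covers the common noise $g(t,x_i)\,db$ of \cite{RS2}, without the linearity of $g$ assumed there.
\item The estimate behind Mao's criterion follows in the same way. Let $V\ge0$ satisfy $dV=\alpha\,dt+\beta\,dB$, with $\alpha\le c_2V$, $\abs{\beta}^2\ge c_3V^2$ and $c_3\ge0$, and write $\beta\,dB=\abs{\beta}\,dw$. Then $V\exp\left((c_3/2-c_2)t-\sqrt{c_3}\,w\right)$ has nonpositive drift, so $\limsup_{t\to\infty}\frac1t\log V\le c_2-c_3/2$ a.s.
\end{itemize}

\section{Inducing synchronization through a noise layer}\label{sec:layer}

The second result of \cite{RS} concerns a scalar Brownian motion $b$ acting through another undirected graph on the same nodes:
\begin{equation}\label{eqn:layer}
dX=\left[F(t,X)-\sigma\sL X\right]dt-\sigma^\ast\sL^\ast X\,db.
\end{equation}
Starred quantities refer to this graph. Changing the sign of $b$ if necessary, we take $\sigma^\ast\ge0$. Here $\bar G=0$, so $s_n=\bar x$ when $s_n(0)=\bar x(0)$.

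\begin{Theorem}\label{thm:layer}
Assume that:
\begin{enumerate}
\item Hypothesis 1 of Theorem \ref{thm:main} holds;
\item $(\sigma^\ast)^2q(k)>K_f-\sigma\lambda_2$ for some $k\ge0$, where
$$
q(k)=k^2-\tfrac12\max_{2\le i\le N}(\lambda_i^\ast-2k)^2.
$$
\end{enumerate}
Then (\ref{eqn:layer}) achieves complete stochastic synchronization to $\bar x$.
\end{Theorem}

\begin{proof}
With $e=\Pi X$, we have $H=-\sigma^\ast\sL^\ast e$ and $\abs{e^TH}=\sigma^\ast e^T\sL^\ast e$. In (\ref{eqn:D}), take $\kappa=\sigma^\ast k$ and $\delta=(\sigma^\ast)^2q(k)-K_f+\sigma\lambda_2>0$. Completing the square,
$$
D=2e^Tu+2\delta\abs{e}^2+(\sigma^\ast)^2\left(\abs{\sL^\ast e-2ke}^2-2k^2\abs{e}^2\right).
$$
Since $\Pi e=e$, the last parenthesis is at most $-2q(k)\abs{e}^2$. Hence $D\le0$, and we conclude as in Theorem \ref{thm:main}.
\end{proof}

Since $q(\lambda_2^\ast)\ge(\lambda_2^\ast)^2-\frac12(\lambda_N^\ast)^2$, this contains \cite[Theorem 3]{RS}. In that result the noise helps only if $\lambda_N^\ast<\sqrt2\,\lambda_2^\ast$. The choice $k=(\lambda_2^\ast+\lambda_N^\ast)/4$ gives
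$$
q(k)=\frac{6\lambda_2^\ast\lambda_N^\ast-(\lambda_2^\ast)^2-(\lambda_N^\ast)^2}{16}.
$$
So, under Hypothesis 1, sufficiently strong noise synchronizes the network whenever $\lambda_N^\ast<(3+2\sqrt2)\lambda_2^\ast$.

\section{Application to collective decision making}\label{sec:application}

As a last illustration, consider the bistable agents of \cite[Section 7]{RS}:
$$
dx_i=\Big[x_i-x_i^3+\sum_{j\in\sN_i}(x_j-x_i)\Big]dt+(x_i-\bar x)\,db_i.
$$
Solutions are global, because the coefficients are locally Lipschitz and the drift of $\abs{X}^2$ is at most $3\abs{X}^2$. We may take $\sigma=K_f=K_g=1$.

If all the $b_i$ are the same Brownian motion, then $G=e$ and $\bar K_g=1$. Theorem \ref{thm:main} then gives synchronization to $\bar x$ for $\lambda_2>1/2$, which is the threshold stated in \cite{RS}. If the $b_i$ are independent, then $\abs{e^TG}^2=\sum_ie_i^4$, and $\bar K_g=1$ is not admissible. The Cauchy--Schwarz inequality allows $\bar K_g^2=1/N$, and Theorem \ref{thm:main} gives synchronization to $\bar x$ for $\lambda_2>3/2-1/N$.

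\section{Conclusions}

The Russo--Shorten condition says that the squared distance from the network average, divided by a suitable geometric Brownian motion, has nonpositive drift. This proves synchronization to the average under the original hypotheses, using the product rule and an elementary stopping argument. The same identity (\ref{eqn:D}) determines when the nodes also follow $s_n$, and it enlarges the class of noise layers for which \cite{RS} guarantees synchronization.

\end{document}
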